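# SHARP PERTURBATION BOUNDS FOR THE NEAREST POSITIVE SEMIDEFINITE LEAST-SQUARES SOLUTION OF $X^TAX=B$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\in\mathbb R^{n\times m}$ have rank $r$, $0<r<n$. Among the least-squares solutions of $X^TAX=B$ over positive semidefinite matrices, not necessarily symmetric, let $\hat A(B)$ be the one nearest to a given $\tilde A$. We study the following problem.

**Perturbation Problem.** Given $X$, $B$ and $\varepsilon>0$, estimate
$$\Delta(B,\varepsilon)=\sup\{\|\hat A(B')-\hat A(B)\|_F:\ \|B'-B\|_F\le\varepsilon,\ \|\tilde A\|_F\le1\}.$$

For normalized data we bound $\Delta$ by an explicit function of $r$ eigenvalues. When $n-r\ge2$ and $B$ is positive semidefinite on the row space of $X$, we prove a lower bound that matches it up to a factor $O(\sqrt r\,\operatorname{cond}(X)^2)$. For arbitrary $B$ and $0<r<n$, the best local Hölder exponent valid for all $\tilde A$ is $1$, $1/3$ or $1/4$, according as the symmetric part of $B$, compressed to that row space, has nullity $0$, $1$ or at least $2$. If one of the two right-hand sides is held fixed, the exponent $1/4$ improves to exactly $1/3$.

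*Key words:* positive semidefinite matrix, optimal approximation, perturbation bound, Hölder exponent

## 1. Introduction

[2] studied the equation $X^TAX=B$ for an inverse problem of vibration theory. [1] described its least-squares solutions over unsymmetric positive semidefinite matrices and proved that exactly one of them is nearest to a given matrix. For $B=-B^T$ it also gave an algorithm for this solution and concluded that the algorithm is stable. We ask how much stability remains when $B$, or merely the error in $B$, is not antisymmetric.

We write $(A,B)=\operatorname{tr}B^TA$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\mathcal R(A)$ for the column space. The symmetric and antisymmetric parts of $A$ are $A^s$ and $A^a$. The order $\succeq$ is the usual one on symmetric matrices, $[\,\cdot\,]_+$ replaces negative eigenvalues by zero, and $P_n=\{A\in\mathbb R^{n\times n}:A^s\succeq0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive **absolute** constants.

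The two problems of [1] are the following.

**Problem I.** Minimize $\|X^TAX-B\|$ over $A\in P_n$.

**Problem II.** Among the minimizers, find the matrix $\hat A=\hat A(B)$ nearest to $\tilde A$.

Throughout, $0<r<n$ and $k=n-r$. We fix a singular value decomposition $X=U_1\Sigma V_1^T$, where $U=(U_1,U_2)$ is orthogonal, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\operatorname{cond}(X)=\sigma_1/\sigma_r$ and
$$H(B)=\Sigma^{-1}[V_1^TB^sV_1]_+\Sigma^{-1}.$$
Scaling $B$ and $\tilde A$ by one positive number scales $\hat A$ by that number. We may therefore normalize the data so that $H(B)\preceq I$ and $\|\tilde A\|\le1$.

**Definition 1.** Let $0\preceq H\preceq I_r$ have eigenvalues $h_1\le\dots\le h_r$, and let $0<\varepsilon\le1$. Put $h_{r+1}=1$, $a_i=h_i+\varepsilon$ and
$$\gamma=\min\Big\{a_1^{1/4},\ \min_{1\le i\le r}\Big(\frac{a_i^2}{a_{i+1}}\Big)^{1/6}\Big\},\qquad \varphi(H,\varepsilon)=\frac{\varepsilon}{a_1}\,\gamma. \tag{1.1}$$
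Inspection of each term shows that $\varphi(H,\varepsilon)/\varepsilon$ is nonincreasing in $\varepsilon$ and is at least $1/2$.

Our main result, Theorem 4.2, is that for $H=H(B)\preceq I$ and $\varepsilon\le\sigma_r^2$,
$$\varphi(H,\varepsilon/\sigma_1^2)\ \lesssim\ \Delta(B,\varepsilon)\ \lesssim\ \sqrt r\,\varphi(H,\varepsilon/\sigma_r^2).$$
The lower bound assumes $k\ge2$ and $V_1^TBV_1\in P_r$. The second assumption holds when the equation is solvable in $P_n$, and also when $B=-B^T$. Without these two assumptions we determine the sharp exponents (Theorem 5.1), but not the whole function $\Delta$.

The closest earlier results that we know are general ones.

- When $H(B)$ is nonsingular, constraint nondegeneracy [3] and strong regularity [4] give local Lipschitz continuity, without the size of the constant.
- When it is singular, the error bound of [5] applies with exponent $1/2$, because a prescribed block has singularity degree at most one [6]. Explicit constants in such bounds are studied in [7]. These results concern the distance to the feasible set, rather than the movement of the nearest point.
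- A metric projection is Hölder continuous with exponent $1/2$ as a function of the convex set [8].

Combining the two square roots leads to the exponent $1/4$. Lemma 2.2 carries this out, and we claim no novelty for its method. These results do not say whether $1/4$ is attained here, or at which data. The new contributions are the bound by consecutive eigenvalues in (1.1) and the construction showing that the whole minimum is attained.

Section 2 reduces Problem II to a symmetric problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives examples, the exact exponents and the consequences for algorithms.

## 2. The Optimal Approximation Problem with a Fixed Block

**Problem FB.** Given $H\succeq0$ of order $r$ and a symmetric $C=\begin{pmatrix}C_{11}&C_{12}\\C_{12}^T&C_{22}\end{pmatrix}$ of order $n$, find the matrix
$$S=S(H,C)=\begin{pmatrix}H&L\\L^T&M\end{pmatrix}\succeq0$$
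nearest to $C$.

This is a projection onto a nonempty closed convex set. Hence $S(H,C)$ is unique and is nonexpansive in $C$. The first lemma is the reduction used in [1].

**Lemma 2.1.** *We have $U^T\hat A^sU=S(H(B),U^T\tilde A^sU)$. The matrix $U^T\hat A^aU$ is $U^T\tilde A^aU$ with its leading block replaced by $\Sigma^{-1}V_1^TB^aV_1\Sigma^{-1}$. Both $H(B)$ and $\hat A^a$ are Lipschitz in $B$ with constant $\sigma_r^{-2}$.*

*Proof.* Put $A_{11}=U_1^TAU_1$, which ranges over $P_r$. Up to a constant, the squared residual is
$$\|\Sigma A_{11}^s\Sigma-V_1^TB^sV_1\|^2+\|\Sigma A_{11}^a\Sigma-V_1^TB^aV_1\|^2.$$
The map $[\,\cdot\,]_+$ is the projection onto the semidefinite cone [9], so it is nonexpansive. Thus $A\in P_n$ solves Problem I exactly when $A_{11}^s=H(B)$ and $A_{11}^a=\Sigma^{-1}V_1^TB^aV_1\Sigma^{-1}$. Problem II splits into symmetric and antisymmetric parts in the same way. ∎

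**Lemma 2.2.** *The solution of Problem FB has $\|M\|\le\|C\|$. For $H,H'\succeq0$,*
$$\|S(H',C)-S(H,C)\|\le\|H'-H\|+2\|C\|^{3/4}\|H'-H\|^{1/4}.$$

*Proof.* Let $\mathcal K_H$ be the set of feasible pairs $(\sqrt2L,M)$. The solution $x$ is the projection of $p=(\sqrt2C_{12},C_{22})$ onto $\mathcal K_H$. Since $0\in\mathcal K_H$, both $\|x\|$ and $\|p-x\|$ are at most $\|C\|$. Define $x'$ similarly for $H'$.

Put $D=H'^{1/2}-H^{1/2}$. As in [10], a unit eigenvector $u$ of $D$ with eigenvalue $\lambda$ satisfies
$$|u^T(H'-H)u|=|\lambda|\,u^T(H'^{1/2}+H^{1/2})u\ge\lambda^2.$$
Hence $\|D^2\|\le\|H'-H\|$.

Feasibility means that $L=H^{1/2}Y$ for some $Y$ with $Y^TY\preceq M$. Then $(\sqrt2H'^{1/2}Y,M)\in\mathcal K_{H'}$, and
$$\|DY\|^2=(D^2,YY^T)\le\|H'-H\|\,\|C\|.$$
So $x$ is within $d=(2\|C\|\,\|H'-H\|)^{1/2}$ of $\mathcal K_{H'}$, and likewise $x'$ is within $d$ of $\mathcal K_H$. The variational inequalities of the two projections give
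$$\|x-x'\|^2=(p-x,x'-x)+(p-x',x-x')\le2\|C\|d.\qquad∎$$

**Lemma 2.3.** *Let $H\succeq0$. If $Z\in\mathbb R^{r\times k}$ and $W,T\succeq0$ satisfy*
$$HZ+ZW=C_{12},\qquad C_{22}+W=Z^THZ+T,\qquad (W,T)=0,\tag{2.1}$$
*then $L=HZ$, $M=C_{22}+W$ solves Problem FB. If $H\succ0$, such $Z,W,T$ exist.*

*Proof.* The proposed matrix is $S=(I,Z)^TH(I,Z)+\operatorname{diag}(0,T)\succeq0$. The matrix
$$\Omega=\begin{pmatrix}Z\\-I\end{pmatrix}W\begin{pmatrix}Z\\-I\end{pmatrix}^T\succeq0$$
agrees with $S-C$ outside the leading block, and $(\Omega,S)=(W,T)=0$. Therefore $(S-C,S'-S)=(\Omega,S')\ge0$ for every feasible $S'$, which proves optimality.

If $H\succ0$, then $\operatorname{diag}(H,I)$ is strictly feasible. Hence there is a multiplier $\Omega\succeq0$ with $\Omega S=0$ that agrees with $S-C$ outside the leading block. Put $Z=H^{-1}L$, $W=\Omega_{22}$ and $T=M-Z^THZ\succeq0$. The equation $\Omega S=0$ forces $\Omega$ to have the displayed form, and (2.1) follows. ∎

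## 3. The Upper Bound

Define
$$\omega(H,\varepsilon)=\sup\{\|S(H',C)-S(H,C)\|:\ H'\succeq0,\ \|H'-H\|\le\varepsilon,\ \|C\|\le1\}.$$

The next lemma is a form of the computation used to differentiate the polar decomposition; compare [11]. Its bounds do not depend on the conditioning of $Y_0$.

**Lemma 3.1.** *For any $p\times q$ matrix $Y_0$ and symmetric $F_0$ of order $p$, there are a symmetric $\Gamma$ and an antisymmetric $K$ with*
$$2Y_0\Gamma=(F_0+K)Y_0,\qquad \|\Gamma\|\le\|F_0\|,\quad\|K\|\le\|F_0\|.$$

*Proof.* We may suppose that $Y_0$ is diagonal with singular values $s_i$, where $s_i=0$ beyond its rank. Take
$$\Gamma_{ij}=\frac{s_is_j}{s_i^2+s_j^2}(F_0)_{ij},\qquad K_{ij}=\frac{s_i^2-s_j^2}{s_i^2+s_j^2}(F_0)_{ij},$$
with $\Gamma_{ij}=0$ if $s_is_j=0$, and $K_{ij}=0$ if $s_i=s_j=0$. ∎

Let $H$ move along a segment with constant velocity $\dot H=E$, and fix $C$. Then $S(H,C)$ is continuous by Lemma 2.2, and semialgebraic by the Tarski–Seidenberg theorem. It is therefore continuously differentiable outside a finite set [12], and we may bound its increments by integrating $\|\dot S\|$.

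**Lemma 3.2.** *Let $\|C\|\le1$, and consider a point of differentiability at which $0\prec H\preceq2I$. Put $F=H^{-1/2}EH^{-1/2}$. Suppose that $\mu>0$, $0<\alpha\le6$ and*
$$\|F\|\le\mu,\qquad\|H^{1/2}F\|\le\mu\alpha^{1/2}.$$

*(a) Then $\|\dot S\|\lesssim\mu\alpha^{1/4}$.*

*(b) Suppose also that $H=\operatorname{diag}(H_1,H_2)$ in some orthonormal basis, where $H_1\preceq\alpha I$, $H_2\succeq\beta I$ and $\alpha/6\le\beta\le1$. The block $H_2$ may be empty. Then $\|\dot S\|\lesssim\mu(\alpha^2/\beta)^{1/6}$.*

*Proof.* By rescaling the parameter we may take $\mu=1$. Then $\|E\|\lesssim\alpha^{1/2}$, which is within both bounds. It remains to estimate $\dot L$ and $\dot M=\dot W$.

On $\mathbb R^{r\times k}$ define $\Phi(N)=HN+NW$, together with the dual norms
$$|N|_+^2=(N,\Phi N)=\|H^{1/2}N\|^2+\|NW^{1/2}\|^2,\qquad |N|_-^2=(N,\Phi^{-1}N).$$
In eigenbases of $H$ and $W$, the operator $\Phi$ multiplies entry $(i,j)$ by $h_i+w_j$. Comparing entries gives
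$$\begin{gathered}\|H^{1/2}\Phi^{-1}N\|\le|N|_-=|\Phi^{-1}N|_+,\\ |\Phi^{-1}(HN)|_+\le\|H^{1/2}N\|,\qquad \|H^{1/2}\Phi^{-1}(NW)\|\le\|H^{1/2}N\|.\end{gathered}\tag{3.1}$$
Put $Y=H^{1/2}Z$. From $Y^TY\preceq M$ and $Z=\Phi^{-1}C_{12}$ we get
$$\|Y\|_2\le1,\qquad\|ZW\|\le1,\qquad\|H^{1/2}FY\|^2\le\alpha.\tag{3.2}$$

Differentiating the first equation of (2.1) gives $H^{1/2}\dot Z=-\Phi^{-1}(HFY+Y\dot W)$. Hence
$$\dot L=H^{1/2}\Phi^{-1}(FYW-Y\dot W).\tag{3.3}$$
For symmetric $Q',Q$ define
$$b(Q',Q)=(Q',Q)+2(\Phi^{-1}(YQ'),YQ),$$
so that $b(Q,Q)=\|Q\|^2+2|YQ|_-^2$. Differentiating the second equation of (2.1) gives
$$b(\dot W,Q)=(\dot T,Q)+\big(FY-2\Phi^{-1}(HFY),\,YQ\big).\tag{3.4}$$

We need two facts about $\dot T$:
$$(\dot T,\dot W)\le0,\qquad(\dot T,W_0)=0\ \text{ if } W_0=W_0^T,\ \mathcal R(W_0)\subseteq\mathcal R(W).\tag{3.5}$$
The first holds because any two points of the path satisfy $(T'-T,W'-W)=-(T',W)-(T,W')\le0$. For the second, fix $u\in\mathcal R(W)$. The nonnegative function $u^TTu$ vanishes at the point under consideration, so $u^T\dot Tu=0$.

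(a) By (3.2),
$$\|FYW^{1/2}\|^2\le\|FY\|\,\|FH^{1/2}ZW\|\le\alpha^{1/2}.$$
Thus $|FY-2\Phi^{-1}(HFY)|_+\lesssim\alpha^{1/4}$. Taking $Q=\dot W$ in (3.4) yields $b(\dot W,\dot W)\lesssim\alpha^{1/2}$. Now (3.1)–(3.3) prove (a).

(b) Here $b(\dot W,\dot W)$ may be too large. We first subtract from $\dot W$ a matrix $W_0$ of small norm that accounts for the excess. Put $g=(\alpha^2/\beta)^{1/6}$ and $\tau=(\alpha\beta)^{1/3}$. Then
$$g^2=\alpha/\tau=\tau^2/\beta,\qquad\alpha\lesssim\tau\le g,\qquad\alpha\lesssim g^2.$$
Let $\Pi$ be the projector onto the coordinates of $H_1$. Let $P$ be the spectral projector of $W$ for the interval $(0,\tau]$. By (3.2),
$$\|Z(I-P)W^{1/2}\|^2\le1/\tau.\tag{3.6}$$

Apply Lemma 3.1 to $F_0=\Pi F\Pi$ and $Y_0=\Pi YPW^{1/2}$, regarded as a map from $\mathcal R(P)$ to $\mathcal R(\Pi)$. Extend $\Gamma$ and $K$ by zero, and put
$$W_0=W^{1/2}\Gamma W^{1/2},\qquad N=(F_0+K)YP.$$
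Since $K=\Pi K\Pi$ and $\Gamma=P\Gamma P$, we have
$$\|W_0\|\le\tau,\qquad2\Pi YW_0=NW,\qquad\|H^{1/2}N\|^2\le4\alpha.\tag{3.7}$$
The remaining rows $N'=(I-\Pi)YW_0$ satisfy
$$|N'|_-^2\le\tau^2/\beta=g^2.\tag{3.8}$$

By (3.7),
$$b(W_0,Q)=(W_0,Q)+\big(N-\Phi^{-1}(HN)+2\Phi^{-1}N',\,YQ\big).$$
Also $(KY,YQ)=0$, since $Y^TKY$ is antisymmetric. Take $Q=\dot W-W_0$, subtract the last display from (3.4), and use (3.5). We obtain
$$b(Q,Q)\le-(W_0,Q)+(\Xi_1+\Xi_2,YQ),\tag{3.9}$$
where
$$\begin{aligned}\Xi_1&=(F+K)Y-N=(F-F_0)YP+(F+K)Y(I-P),\\ \Xi_2&=\Phi^{-1}(HN-2HFY-2N').\end{aligned}$$

Equations (3.1), (3.2), (3.7) and (3.8) give $|\Xi_2|_+\lesssim g$. The first expression for $\Xi_1$ gives $\|H^{1/2}\Xi_1\|^2\lesssim\alpha$. For its second expression we use
$$\|(F-F_0)YPW^{1/2}\|^2\le2\tau\|(I-\Pi)F\|^2\le2\tau\alpha/\beta\lesssim g^2$$
and, by (3.6),
$$\|(F+K)Y(I-P)W^{1/2}\|^2\le\|(F+K)H^{1/2}\|^2/\tau\le4\alpha/\tau=4g^2.$$
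Thus $|\Xi_1|_+\lesssim g$, and (3.9) implies $b(Q,Q)\lesssim g^2$.

Finally, $\|\dot W\|\le\|Q\|+\tau\lesssim g$, and (3.3) becomes
$$\dot L=H^{1/2}\Phi^{-1}\big((FY-\tfrac12N)W-N'-YQ\big).$$
Each term has norm $\lesssim g$ by (3.1). ∎

**Theorem 3.1.** *If $0\preceq H\preceq I$ and $0<\varepsilon\le1$, then $\omega(H,\varepsilon)\lesssim\sqrt r\,\varphi(H,\varepsilon)$. If $\varepsilon\le h_1/2$, the factor $\sqrt r$ may be omitted.*

*Proof.* Fix admissible $H'$ and $C$, and put $g_i=(a_i^2/a_{i+1})^{1/6}$.

*Case 1: $\varepsilon\le h_1/2$.* Along the segment from $H$ to $H'$, the $j$th eigenvalue lies in $[a_j/3,a_j]$. The hypotheses on $F$ in Lemma 3.2 hold with $\mu=3\varepsilon/a_1$ and any $\alpha\ge a_1$. Apply part (a) with $\alpha=a_1$, and part (b) with $\alpha=a_i$, $\beta=a_{i+1}/3$. Integration gives $\omega\lesssim\varepsilon\gamma/a_1$.

*Case 2: $\varepsilon>h_1/2$.* Now $\varphi\ge\gamma/3$, and Lemma 2.2 gives $\omega\le3\varepsilon^{1/4}\le3a_1^{1/4}$. It remains to prove $\omega\lesssim\sqrt r\,g_i$ for each $i$. If $h_{i+1}<2\varepsilon$, then $g_i\ge(\varepsilon/3)^{1/6}\gtrsim\varepsilon^{1/4}$, and we are done. Suppose that $h_{i+1}\ge2\varepsilon$, and put $\beta=a_{i+1}/3$.

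Write each $G\in\{H,H'\}$ in its own eigenbasis as $\operatorname{diag}(G_1,G_2)$, where $G_1\preceq a_iI_i$ and $G_2\succeq\beta I$. For $0\prec N\preceq a_iI_i$, consider the path $\operatorname{diag}(tN,G_2)$, $0<t\le1$. Lemma 3.2(b) applies with $\mu=\sqrt r/t$ and $\alpha=ta_i$. Therefore
$$\|S(\operatorname{diag}(N,G_2),C)-S(\operatorname{diag}(0,G_2),C)\|\lesssim\sqrt r\,g_i\int_0^1t^{-2/3}dt.$$
By continuity this also holds for singular $N$. Using $N=G_1$ and $N=a_iI$, we find
$$\|S(G,C)-S(G^*,C)\|\lesssim\sqrt r\,g_i,\qquad G^*=\operatorname{diag}(a_iI,G_2).$$

It remains to join $H^*$ to $H'^*$. We have $G\preceq G^*\preceq G+a_iI$ and $a_iI/3\preceq G^*\preceq2I$. Along this last segment the eigenvalues therefore satisfy $\lambda_1\ge a_i/3$, $\lambda_i\le2a_i$ and, if $i<r$, $\lambda_{i+1}\ge\beta$. Its velocity has norm at most $3\sqrt r\,a_i$. Lemma 3.2(b), with $\mu=9\sqrt r$ and $\alpha=2a_i$, bounds the change of $S$ by a constant times $\sqrt r\,g_i$. ∎

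## 4. The Lower Bound and the Estimate for Problem II

**Theorem 4.1.** *If $k\ge2$, $0\preceq H\preceq I$ and $0<\varepsilon\le1$, then $\omega(H,\varepsilon)\gtrsim\varphi(H,\varepsilon)$.*

*Proof.* Since $\varphi(H,\varepsilon/3)\ge\varphi(H,\varepsilon)/3$, it suffices to prove $\omega(H,3\varepsilon)\gtrsim\varphi(H,\varepsilon)$. We may take $H=\operatorname{diag}(h_1,\dots,h_r)$ and $k=2$, since further rows and columns of $C$ can be filled with zeros. The construction passes a change of the smallest eigenvalue through at most two further rows of $L$.

*Step 1. The scales.* Put $\delta=\gamma^2$. If $\delta>1/100$, then $a_1\ge\delta^2>10^{-4}$, so $\varphi\lesssim\varepsilon\le\omega(H,3\varepsilon)$. Suppose therefore that $\delta\le1/100$.

By (1.1), either $a_1=\delta^2$ or $a_1^2\le2\delta^3$. In both cases $a_1\le\delta/7$. Let $i$ be the largest index with $a_i\le\delta$, so that $1\le i\le r$. Put
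$$\beta=a_{i+1},\qquad w_1=\delta,\qquad w_2=(\delta\beta)^{1/2},\qquad D=\operatorname{diag}(w_1,w_2).$$
The choice of $i$ and the minimum in (1.1) give
$$a_i\le w_1\le w_2\le\beta\le2,\qquad\delta w_1\le a_1,\qquad\delta w_2\le a_i.\tag{4.1}$$

*Step 2. The matrix $C$.* Let $J=\{1,i,i+1\}\cap\{1,\dots,r\}$. Define vectors $q_j$, $j\in J$, as follows:

- if $i=1$, let $q_1=(0,1)^T$;
- if $i>1$, let $q_1=(1,0)^T$ and $q_i=(1,1)^T$;
- if $i<r$, let $q_{i+1}=(0,(w_2/\delta)^{1/2})^T$.

With $\eta=1/10$, put
$$y_j=\eta\delta^{1/2}D^{-1/2}q_j,\qquad c_j=a_j^{-1/2}(a_jI+D)y_j.$$
Let row $j$ of $C_{12}$ be $c_j^T$ for $j\in J$, and zero otherwise. Let $C_{11}=0$ and $C_{22}=\sum_{j\in J}y_jy_j^T-D$.

The vectors $y_j$ together have at most four nonzero entries, each at most $\eta$. By (4.1), the corresponding entries of the $c_j$ are at most $3\eta$. Since $\|D\|<0.15$, we get $\|C\|^2\le0.72+0.19^2<1$.

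*Step 3. The perturbed problem.* For $\theta\ge0$ put $\theta_1=\theta$, and $\theta_j=0$ for $j\ne1$. Obtain $H_\theta$ from $H$ by replacing $h_j$ with $d_j=(1+\theta_j)a_j$ for $j\in J$. We seek a solution of (2.1) for $H_\theta$ with
$$T=0,\qquad W=D^{1/2}(I+v)D^{1/2},$$
where $v$ is a small symmetric $2\times2$ matrix.

Let $Z$ have rows $z_j^T$, where $z_j=(d_jI+W)^{-1}c_j$ for $j\in J$ and $z_j=0$ otherwise. Then the first equation of (2.1) holds. With $R_j=D(a_jI+D)^{-1}$, direct substitution gives
$$d_j^{1/2}z_j=\eta\delta^{1/2}D^{-1/2}p_j,\qquad p_j=(1+\theta_j)^{1/2}\big(I+R_jv+\theta_j(I-R_j)\big)^{-1}q_j.$$
The second equation of (2.1) becomes
$$\Psi(v,\theta):=\frac{DvD}{\eta^2\delta}-\sum_{j\in J}(p_jp_j^T-q_jq_j^T)=0.\tag{4.2}$$

We have $\Psi(0,0)=0$. On $\|v\|+|\theta|\le1/2$, the first and second derivatives of $\Psi$ are bounded by absolute constants. Indeed, $\|D\|_2^2/\delta\le2$ and $0\preceq R_j\preceq I$. Only $q_{i+1}$ can be large, and every derivative of its term contains a factor $R_{i+1}$, with
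$$\|R_{i+1}\|_2\|q_{i+1}\|^2\le\frac{w_2}{\beta}\cdot\frac{w_2}{\delta}=1.$$

*Step 4. Solving (4.2).* The linearized equation at $(0,0)$ is
$$\mathcal L\dot v=(2\rho-1)q_1q_1^T,\qquad\rho=q_1^TR_1q_1\ge7/8.$$
Here $\mathcal L$ is the self-adjoint operator with quadratic form
$$(\mathcal Lv,v)=\frac{\|D^{1/2}vD^{1/2}\|^2}{\eta^2\delta}+2\sum_{j\in J}(vq_j)^TR_j(vq_j).$$

Suppose that $i>1$. Since $R_1,R_i\succeq I/2$, this form is at least $\|vq_1\|^2+\|vq_i\|^2\gtrsim\|v\|^2$. In the coordinates $(v_{11},v_{12},v_{22})$ its matrix $\mathbf L$ is tridiagonal and has bounded entries. The off-diagonal entries come only from $q_i$. They are $2(R_i)_{11}$ and $2(R_i)_{22}$, both at least $1$. Cramer's rule gives
$$\dot v_{22}=\frac{4(2\rho-1)(R_i)_{11}(R_i)_{22}}{\det\mathbf L}\gtrsim1.$$

If $i=1$, restrict to $v=\operatorname{diag}(0,v_{22})$. Every $p_j$ is then a multiple of $(0,1)^T$, so (4.2) is one scalar equation. Its linear coefficient lies between $1$ and an absolute constant, and again $\dot v_{22}\gtrsim1$.

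In both cases the implicit function theorem, with these uniform bounds, gives an absolute $\theta_0\in(0,1)$ and a solution $v=\theta\dot v+O(\theta^2)$ satisfying
$$\|v\|\lesssim\theta,\qquad v_{22}\gtrsim\theta,\qquad I+v\succ0\qquad(0\le\theta\le\theta_0).$$
By Lemma 2.3, this solution yields $S(H_\theta,C)$.

*Step 5. The change in $S$.* If $i=r$, then $\beta\ge1$, and $M_{22}$ changes by $w_2v_{22}\gtrsim\gamma\theta$. If $i<r$, then
$$L_{i+1,2}=\eta\beta^{1/2}\big[(I+R_{i+1}v)^{-1}\big]_{22}=\eta\beta^{1/2}\Big(1-\frac{w_2}{\beta+w_2}\big(v_{22}+O(\theta^2)\big)\Big).$$
After decreasing $\theta_0$, this entry changes by $\gtrsim w_2\beta^{-1/2}\theta=\gamma\theta$.

Take $\theta=\theta_0\varepsilon/a_1$. Then $\|S(H_\theta,C)-S(H_0,C)\|\gtrsim\varphi(H,\varepsilon)$, and both $H_0$ and $H_\theta$ are within $3\varepsilon$ of $H$. The triangle inequality finishes the proof. ∎

**Theorem 4.2.** *Let $H=H(B)\preceq I$ and $0<\varepsilon\le\sigma_r^2$.*

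*(a) We have $\Delta(B,\varepsilon)\lesssim\sqrt r\,\varphi(H,\varepsilon/\sigma_r^2)$. The factor $\sqrt r$ may be omitted if $\varepsilon\le\sigma_r^2h_1/2$.*

*(b) If $n-r\ge2$ and $V_1^TBV_1\in P_r$, then $\Delta(B,\varepsilon)\gtrsim\varphi(H,\varepsilon/\sigma_1^2)$.*

*The ratio of the two bounds is $\lesssim\sqrt r\,\operatorname{cond}(X)^2$.*

*Proof.* Part (a) follows from Lemma 2.1, Theorem 3.1 and $\varphi(H,t)\ge t/2$.

For (b), take $H'\succeq0$ with $\|H'-H\|\le\varepsilon/\sigma_1^2$, and a symmetric $C$ with $\|C\|\le1$. Put
$$\tilde A=UCU^T,\qquad B'=B+V_1\Sigma(H'-H)\Sigma V_1^T.$$
Then $\|B'-B\|\le\varepsilon$. Since $V_1^TB^sV_1=\Sigma H\Sigma$, we have $H(B')=H'$. Thus $\Delta(B,\varepsilon)\ge\omega(H,\varepsilon/\sigma_1^2)$, and Theorem 4.1 applies.

The last assertion holds because $\varphi(H,t)/t$ is nonincreasing. ∎

**Corollary 1.** *Let $X$ have orthonormal columns, let $n-r\ge2$, and let $0\prec H(B)\preceq I$. Then the worst-case condition number of Problem II satisfies, with constants independent of all dimensions,*
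$$\limsup_{\varepsilon\to0}\frac{\Delta(B,\varepsilon)}{\varepsilon}\asymp\frac1{h_1}\min\Big\{h_1^{1/4},\ \min_{1\le i\le r}\Big(\frac{h_i^2}{h_{i+1}}\Big)^{1/6}\Big\}.$$

The most singular data are not the most sensitive. For $r=2$, $h_1=0$ and $h_2=\varepsilon^s$ with $0\le s\le1$, formula (1.1) gives
$$\varphi(H,\varepsilon)\asymp\varepsilon^{\max\{(2-s)/6,\ 1/4,\ s/3\}}.$$
The exponent is $1/3$ at both ends of this range, and it is $1/4$ for $1/2\le s\le3/4$.

## 5. The Exact Exponents and the Stability of Algorithms

Both fractional exponents occur with a fixed $\tilde A$ and with $k=1$.

**Example 1.** Let $X=(1,0)^T$ and $\tilde A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $\hat A(0)=0$. For $s>0$, Lemma 2.3 with $Z=1/s$, $W=s/(1+s^2)$ and $T=0$ gives
$$B=\frac{s^3}{1+s^2},\qquad\hat A(B)=\frac{s}{1+s^2}\begin{pmatrix}s^2&s\\s&1\end{pmatrix}.$$
Thus $\|\hat A(B)-\hat A(0)\|=s\ge B^{1/3}$. Here (2.1) is a scalar secular equation. A related degeneracy is known in the trust region subproblem [13].

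**Example 2.** For small $t>0$ let
$$X=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad\tilde A=\begin{pmatrix}0&0&1\\0&0&0\\1&0&1\end{pmatrix},\qquad B=\begin{pmatrix}t^4&t^3\\t^3&t^2\end{pmatrix}.$$
Every feasible $L$ is a multiple of $(t,1)^T$. The multiple nearest to $c=(1,0)^T$ is feasible with $M=1$, so it is optimal. Hence $\hat A(B)_{23}=t/(1+t^2)$.

Let $w>0$ solve $w^2+w=t^2-\frac{25}{16}t^4$, and put
$$B'=\begin{pmatrix}\dfrac{2t^4+5t^2w}{4-5t^2}&t^3\\[2mm]t^3&2t^2-\frac52t^4-w\end{pmatrix},\qquad L'=\begin{pmatrix}5t^2/4\\t/2\end{pmatrix},\qquad Z=\frac{c-L'}{w}.$$
Since $w=t^2-\frac{41}{16}t^4+O(t^6)$, we have
$$B'-B=t^4\operatorname{diag}(3/4,\,1/16)+O(t^6),\qquad B'\succ0.$$
Substitution gives $B'Z=L'$ and $Z^TB'Z=1+w$. By Lemma 2.3, $\hat A(B')_{23}=t/2$.

So a change of order $t^4$ in the data causes a change of order $t$ in the solution. For $t=10^{-4}$, the data differ by about $7.5\times10^{-17}$, while this entry changes by about $5\times10^{-5}$.

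**Theorem 5.1.** *Fix $X$ with $0<r<n$ and any $B_0\in\mathbb R^{m\times m}$. Let $\nu$ be the nullity of $V_1^TB_0^sV_1$.*

*(a) The largest $\vartheta\le1$ such that, for every $\tilde A$, the map $B\mapsto\hat A(B)$ is $\vartheta$-Hölder on a neighbourhood of $B_0$ is*
$$\vartheta=1\ \ (\nu=0),\qquad\vartheta=\tfrac13\ \ (\nu=1),\qquad\vartheta=\tfrac14\ \ (\nu\ge2).$$

*(b) For every $\tilde A$, we have $\|\hat A(B)-\hat A(B_0)\|=O(\|B-B_0\|^{1/3})$ as $B\to B_0$. If $\nu\ge1$, there is an $\tilde A$ for which no larger exponent holds.*

*The constants here may depend on $X$, $B_0$ and $\tilde A$.*

*Proof.* Let $p$ be the number of nonnegative eigenvalues of $V_1^TB_0^sV_1$. Near $B_0$, the invariant subspace $\mathcal V(B)$ of the $p$ largest eigenvalues of $V_1^TB^sV_1$ depends analytically on $B$, and $\mathcal R(H(B))\subseteq\Sigma^{-1}\mathcal V(B)$. So there is an analytic orthogonal matrix $\Theta(B)$ with
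$$\Theta(B)^TH(B)\Theta(B)=\operatorname{diag}(G(B),0).$$
Here $G$ is Lipschitz, has order $p$, and has nullity $\nu$ at $B_0$.

A zero diagonal block forces zero rows and columns in Problem FB. Moreover, $S$ is nonexpansive in $C$. Up to Lipschitz terms, it therefore suffices to study Problem FB with leading block $G(B)$. If $p=0$, the solution is Lipschitz. Otherwise, scale the data and apply Theorem 3.1 to $G$.

- If $\nu=0$, then $h_1$ is bounded below near $B_0$, so $\varphi=O(\varepsilon)$ uniformly.
- If $\nu=1$, then $h_2$ is bounded below, so $\varphi\le\varepsilon a_1^{-2/3}a_2^{-1/6}=O(\varepsilon^{1/3})$ uniformly.
- In all cases $\varphi\le\varepsilon^{1/4}$.
- At $G(B_0)$ itself, if $\nu\ge1$, the term $i=\nu$ of (1.1) gives $\varphi=O(\varepsilon^{1/3})$.

This proves the upper estimates.

For sharpness, let $\mathcal N$ be the orthogonal complement of $\mathcal R(H(B_0))$ in $\Sigma^{-1}\mathcal V(B_0)$. It has dimension $\nu$. If $N\succeq0$ and $\mathcal R(N)\subseteq\mathcal N$, then $\Sigma N\Sigma$ is supported on $\mathcal V(B_0)$, so
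$$H(B_0+V_1\Sigma N\Sigma V_1^T)=H(B_0)+N.$$
Place Example 1 (for $\nu\ge1$) or Example 2 (for $\nu\ge2$) on orthonormal vectors of $U_1\mathcal N$ and one column of $U_2$. Let $\tilde A$ be zero elsewhere.

Every feasible matrix of Problem FB restricts to a feasible matrix of the example, and all its other free entries have target zero. The solution is therefore the direct sum of the solution of the example, the nonzero part of $H(B_0)$, and a zero matrix. The two examples now give the stated sharpness. ∎

These bounds apply to every algorithm. Suppose that $B$ is recorded and that the true right-hand side is known only to lie within $\varepsilon$ of it. By the triangle inequality, every method has worst-case error at least $\Delta(B,\varepsilon)/2$ over $\|\tilde A\|\le1$. Solving Problem II exactly for $B$ has error at most $\Delta(B,\varepsilon)$.

Finally, consider the case $B=-B^T$ of [1], in which $H(B)=0$ and $\nu=r$. Lemma 2.1 gives formula (4.2) of [1], with a factor $1/2$ restored in its off-diagonal blocks. This formula is Lipschitz on antisymmetric right-hand sides, in agreement with the stability statement made there. If the error in $B$ may have a symmetric part, Theorem 5.1(b) shows that the best attainable worst-case accuracy has exact order $\varepsilon^{1/3}$. If $r\ge2$, Theorem 5.1(a) shows that no exact extension of the algorithm to a neighbourhood of such a $B$ can have Hölder exponent above $1/4$ for all $\tilde A$.
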